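\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\oR}{\mathbf{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\om}{\overline m}
\newcommand{\um}{\underline m}
\newcommand{\eps}{\varepsilon}

\title{On implicit regularization: invariant polyhedra and a sharp threshold for matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a criterion on positive semi-definite measurement matrices under which gradient flow on a matrix factorization, started near zero, selects the interpolant of least nuclear norm. The conclusion holds for all positive labels and all positive definite initial states, with a rate that is polynomial in the size of the initialization. The criterion allows any number $q$ of non-commuting measurements and covers an open set of rank one families. In the tame spectrum regime of Belabbas, it extends his result from two measurements and rank one initial states to all $q$ and all ranks, provided the relative spectral gap stays below a threshold. We show that a threshold is unavoidable for $q\geq 3$, and that it equals $(\frac{4}{3\sqrt3}+o(1))q^{-1/2}$. For nearly orthogonal rank one measurements we obtain a necessary and sufficient condition.
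\end{abstract}

\section{Introduction}

A model with more parameters than data can fit the data in many ways, and the training algorithm decides among them. The study of implicit regularization asks whether this decision is described by a second optimization problem. Matrix factorization is among the simplest nonlinear models in which the question can be posed.

\paragraph{The conjecture and earlier work}
Gunasekar et al.~\cite{gunasekar} conjectured that gradient flow on $\sum_{i=1}^q(\tr(A_iUU^\top)-y_i)^2$, started close to $U=0$, ends close to an interpolant $X=UU^\top$ of least nuclear norm. They proved this for commuting $A_i$ and initial states proportional to the identity. The commuting case was extended to deeper factorizations in~\cite{arora}, and Cheng~\cite{cheng} gives a recent quantitative treatment, in which the bound on the excess trace decays logarithmically with the size of the initialization. A second group of positive results recovers a planted low rank matrix under a restricted isometry assumption~\cite{lmz,stoger,jin}. There are also results for matrix completion with block observation patterns~\cite{bai} and, for ReLU networks, with exactly orthogonal inputs~\cite{boursier}. In general the conjecture is false: Li, Luo and Lyu~\cite{lll} showed that the flow follows a distinguished rank one trajectory out of the origin, and built a matrix completion problem in which that trajectory ends at the wrong interpolant. See also~\cite{razin}.

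It remains to understand for which non-commuting measurements the conjecture is true when the labels do not determine a low rank matrix. The closest work is that of Belabbas~\cite{belabbas}, who proposed the class of positive semi-definite families with \emph{tame spectrum}. He found an invariant subspace on which the flow has $2^q$ sinks, one per orthant, and showed that the sinks in the positive and negative orthants solve the nuclear norm problem. That the flow reaches one of these two sinks is shown in~\cite{belabbas} for $q=2$ and initial states of rank one. It is asserted for $q>2$, and initial states of full rank are discussed heuristically for large spectral gap.

\paragraph{Our approach}
We keep the reduction of~\cite{belabbas} and the rank one trajectory of~\cite{lll}, and determine the orthant in which this trajectory ends. The difficulty is that a coordinate can overshoot its target and, while coming back, drag another coordinate through zero. We construct an invariant polyhedron that excludes this, under a condition that does not involve the labels and does not require a tame spectrum. We then show that sign changes do occur in the tame regime just beyond our condition. In particular, the assertion of~\cite{belabbas} for $q>2$ is false without a further hypothesis, and it is a small spectral gap that guarantees regularization.

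\section{Implicit regularization: a criterion and its sharpness}\label{sec:results}

\subsection{Primal and regularization problems}

Let $A_1,\dots,A_q\in\R^{n\times n}$, $q\geq2$, be positive semi-definite (psd), and let $y_1,\dots,y_q>0$. The {\bf primal problem} is the flow
\begin{equation}\label{eq:X}
\dot X=-\sum_{i=1}^q(\tr(A_iX)-y_i)(A_iX+XA_i),\qquad X(0)=\delta X_0,
\end{equation}
with $X_0$ psd. We write $X_\infty(\delta)$ for its limit as $t\to\infty$, which always exists (Section~\ref{sec:background}). The {\bf regularization problem} is
\[
\oR:\quad \min_{X\succeq0}\ \tr X\quad\text{s.t. }\tr(A_iX)=y_i,\quad i=1,\dots,q.
\]
We say that the conjecture {\bf holds} for the family $(A_i)$ if, for every $y>0$ and every $X_0\succ0$, $X_\infty(\delta)$ tends to a minimizer of $\oR$ as $\delta\to0$. We say that it {\bf fails robustly} if there is a non-empty open set of labels $y>0$ for which, for every $X_0\succ0$, $X_\infty(\delta)$ tends to a feasible point of $\oR$ that is not a minimizer.

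Throughout, $A:=\sum_iy_iA_i$ has eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$, $w$ is a unit eigenvector for $\lambda_1$, and $\omega:=1-\lambda_2/\lambda_1$.

\subsection{Evenly coupled measurements}

\begin{definition}[Core]\label{def:core}
A {\bf core} of $(A_i)$ is a matrix $B=[a_1\ \cdots\ a_q]$ with linearly independent columns such that the matrices $C_i:=A_i-a_ia_i^\top$ are psd, satisfy $C_iB=0$, and obey, for every $\nu\in\R^q$,
\begin{equation}\label{eq:dom}
\sum_i\nu_ia_ia_i^\top\preceq I\quad\Longrightarrow\quad\sum_i\nu_iC_i\prec I.
\end{equation}
Its Gram matrix is $G:=B^\top B$, and we set $H:=G^{-1}$.
\end{definition}

Rank one measurements $A_i=a_ia_i^\top$ with independent $a_i$ have a core, with $C_i=0$. So does every tame family (Lemma~\ref{lem:tame}).

\begin{definition}[Even coupling]\label{def:even}
A positive definite $G\in\R^{q\times q}$ is {\bf evenly coupled} if there are a positive diagonal matrix $D$ and numbers $\tau_i\in(0,1]$ such that $M:=D^{1/2}GD^{-3/2}-I$ has positive entries and, with $\om_l:=\max_jM_{jl}$ and $\um_l:=\min_jM_{jl}$,
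\begin{equation}\label{eq:even}
M_{il}\geq\tau_i\,\om_l\quad\text{for all }i,l,\qquad\qquad
\sum_l\bigl(M_{il}-\tau_i^3\,\um_l\bigr)\leq\tau_i-\tau_i^3\quad\text{for all }i.
\end{equation}
\end{definition}

The first inequality asks that the rows of $M$ be comparable. The second asks that they be small or close to each other.

\begin{theorem}\label{th:main}
Suppose that $(A_i)$ has a core whose Gram matrix is evenly coupled, and let $y>0$. Then $\lambda_1>\lambda_2$, and $\oR$ has the unique minimizer $X_*=u_*u_*^\top$, where $u_*=BH\sqrt y$. For every psd $X_0$ with $w^\top X_0w>0$, as $\delta\to0$,
\[
\|X_\infty(\delta)-X_*\|=O(\delta^{\omega/2}),\qquad \tr X_\infty(\delta)-\tr X_*=O(\delta^{\omega}).
\]
In particular, the conjecture holds for $(A_i)$.
\end{theorem}

\begin{example}[An open set of measurements]
Let $A_i=a_ia_i^\top$ with unit vectors whose pairwise inner products lie in $[\eps/2,\eps]$, where $0<\eps\leq1/(3q+1)$. Then $G$ is diagonally dominant, so the $a_i$ are independent. For $D=(1-\eps)I$ the entries of $M$ lie in $[\eps'/2,\eps']$, with $\eps'=\eps/(1-\eps)\leq1/(3q)$, and \eqref{eq:even} holds with $\tau_i=1/2$. No two of these $A_i$ commute, and no eigenvalue multiplicity is imposed.
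\end{example}

\begin{example}[Equal rows and two measurements]\label{ex:rows}
If $M$ has positive entries and equal rows, then \eqref{eq:even} holds with $\tau_i=1$, however large the entries are. This covers every positive definite $2\times2$ matrix with $G_{12}>0$. Indeed, for $G_{12}/\sqrt{G_{22}}<p_1<\sqrt{G_{11}}$ put $p_2=G_{12}/p_1$ and $d_i=G_{ii}-p_i^2>0$. Then $G=D+pp^\top$ and $M_{il}=d_i^{1/2}p_i\,p_ld_l^{-3/2}$. The quantity $d_1p_1^2-d_2p_2^2$ is positive at the left end of the interval and negative at the right end. Where it vanishes, the rows of $M$ are equal.
\end{example}

\subsection{The tame spectrum regime}

Following~\cite{belabbas}, the family $(A_i)$ is {\bf tame} if $\sum_iA_i$ has rank $\sum_i\operatorname{rank}A_i$, its non-zero eigenvalues are $\alpha+\beta,\beta,\dots,\beta$ with $\alpha,\beta>0$, and the {\bf weights}
\[
v_i:=\bigl(\xi^\top A_i\xi/(\alpha+\beta)\bigr)^{1/2}
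\]
are positive, where $\xi$ is a leading unit eigenvector of $\sum_iA_i$. The weights, written $\|\bar v_i\|$ in~\cite{belabbas}, form a unit vector $v$. We order them so that $v_1\geq\dots\geq v_q$, and call them {\bf generic} if no non-trivial combination of them with coefficients in $\{0,\pm1\}$ vanishes. Set
\[
\gamma:=\frac\alpha\beta,\qquad\Gamma:=\gamma\,\|v\|_\infty\|v\|_1,\qquad c_*:=\max_{0\leq s\leq1}(s-s^3)=\frac2{3\sqrt3}.
\]
Every pair $(\gamma,v)$ occurs: take $A_i=a_ia_i^\top$ with $a_i$ the columns of $(I+\gamma vv^\top)^{1/2}$.

\begin{theorem}\label{th:tame}
Let $(A_i)$ be tame.
\begin{enumerate}
\item[(a)] The conclusions of Theorem~\ref{th:main} hold if $\Gamma\leq c_*$. They hold for every $\gamma$ if $q=2$ or if the weights are equal.
\item[(b)] Suppose that $q\geq3$, the weights are generic, and $\gamma(1+\gamma)v_q\leq1/4$. The conjecture fails robustly if
\begin{equation}\label{eq:fail}
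\gamma v_1\sum_{j=2}^{q-1}v_j>\min\bigl\{c_*(1+2.1\gamma),\ 2(1+\gamma v_q^2)\bigr\},
\end{equation}
and in particular if $\Gamma>c_*+3\gamma$.
\end{enumerate}
\end{theorem}

The bound on $v_q$ in (b) is automatic if $\gamma\leq0.3$ or $q\geq16\gamma^2(1+\gamma)^2$. Thus for small gaps and almost all weights, the single number $\Gamma$ decides the conjecture, outside a window of width $3\gamma$.

\begin{corollary}\label{cor:threshold}
Let $\gamma_q$ be the supremum of the numbers $\bar\gamma$ such that the conjecture holds for all tame families of $q$ matrices with $\gamma\leq\bar\gamma$. Then $\gamma_2=\infty$, $\gamma_q\leq4$ for $q\geq3$, and
\[
\frac{2c_*}{\sqrt q+1}\leq\gamma_q\leq\frac{2c_*}{\sqrt{q-2}-2}\qquad\text{for }q\geq7.
\]
In particular $\sqrt q\,\gamma_q\to4/(3\sqrt3)$.
\end{corollary}

\begin{example}[Three measurements]
Let $\gamma=5$ and $v=(100,75,1)/\sqrt{15626}$. Then $\gamma(1+\gamma)v_3<0.24$ and $\gamma v_1v_2>2.39>2(1+\gamma v_3^2)$. So the conjecture fails robustly for three rank one psd matrices in $\R^{3\times3}$ whose sum has spectrum $\{6,1,1\}$.
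\end{example}

\subsection{Nearly orthogonal measurements}

Orthonormal vectors $a_i$ give commuting measurements. The next result determines in which directions they can be perturbed.

\begin{theorem}\label{th:orth}
Let $q\geq3$, and let $P\in\R^{q\times q}$ be symmetric, with zero diagonal and non-zero off-diagonal entries. There is $\eps_0>0$ with the following property. Let $A_i=a_ia_i^\top$, where the $a_i$ have Gram matrix $I+\eps P$ and $0<\eps<\eps_0$. Then the conjecture holds if $P_{ij}P_{jk}P_{ki}>0$ for all distinct $i,j,k$, and it fails robustly otherwise.
\end{theorem}

\subsection{A blueprint for the proofs}

\begin{enumerate}
\item The flow follows a rank one escape trajectory. If this trajectory ends at a non-degenerate interpolant, the flow ends nearby ({\it Prop.~\ref{prop:shadow}}).
\item A core spans an invariant subspace that contains the escape trajectory. Under even coupling, the sink in its positive orthant solves $\oR$ ({\it Lemmas~\ref{lem:perron}, \ref{lem:opt} and~\ref{lem:inverse}}).
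\item An invariant polyhedron keeps the trajectory in the positive orthant ({\it Prop.~\ref{prop:pos}}).
\item Under \eqref{eq:fail}, the trajectory for the label $y=e_q$ decays along a profile with a negative entry. Small positive labels, matched to the profile, make that sign permanent ({\it Lemmas~\ref{lem:slave}--\ref{lem:freeze}}).
\end{enumerate}
The first two steps adapt known ideas, which we credit where they are used. The last two are the new part.

\section{Background and notation}\label{sec:background}

\paragraph{Notation and conventions}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $\|z\|_H^2=z^\top Hz$, and $e_i$ for the coordinate vectors. Inequalities, powers and the parts $x^\pm=\max(\pm x,0)$ of vectors are taken entrywise. The positive constants $c,C$ may change from line to line.

\paragraph{Problem set-up}
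If $X_0=U_0U_0^\top$, the solution of \eqref{eq:X} is $X=UU^\top$, where $U(0)=\sqrt\delta\,U_0$ and
\begin{equation}\label{eq:U}
\dot U=-\nabla J(U)=-\sum_i\rho_i(U)A_iU=AU-N(U).
\end{equation}
Here $\rho_i(U)=\tr(A_iUU^\top)-y_i$, $J=\frac14\|\rho\|^2$ and $N(U)=\sum_i\tr(A_iUU^\top)A_iU$. We also use \eqref{eq:U} for labels $y\geq0$. Since $J$ decreases, the component of $U$ in the range of $\sum_iA_i$ stays bounded, and the other component is constant. Bounded trajectories of analytic gradient flows converge to critical points~\cite{loja}, so $U(t)$ has a limit.

Expanding $\rho_i(U)A_iU-\rho_i(V)A_iV$ in terms of $U\pm V$ gives
\begin{equation}\label{eq:polar}
\langle\nabla J(U)-\nabla J(V),U-V\rangle=\frac12\sum_i\Bigl[(\rho_i(U)+\rho_i(V))\langle A_i(U-V),U-V\rangle+(\rho_i(U)-\rho_i(V))^2\Bigr].
\end{equation}
Taking $y=0$ shows that $N$ is monotone: $\langle N(U)-N(V),U-V\rangle\geq0$. In particular, $e^{-\lambda_1t}\|U(t)\|$ is non-increasing along \eqref{eq:U}.

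\section{The rank $1$ bottleneck and the limit of the flow}

The existence of the trajectory below, and the principle that it governs the limit $\delta\to0$, are due to~\cite{lll}. We include proofs because we need Lipschitz dependence on the data and a rate that is valid at $t=\infty$.

\begin{lemma}\label{lem:escape}
Let $y\geq0$ and $\lambda_1>\lambda_2$. Equation~\eqref{eq:U} has a solution $u:\R\to\R^n$, the {\bf escape trajectory}, with
\[
u(t)=e^{\lambda_1t}w+O(e^{3\lambda_1t})\quad(t\to-\infty),\qquad\|u(t)\|\leq e^{\lambda_1t}.
\]
It lies in every subspace that contains $w$ and is invariant under all the $A_i$. For fixed $t$, $u(t)$ is a locally Lipschitz function of the data $(A_i,y_i)$, the sign of $w$ being chosen continuously.
\end{lemma}

\begin{proof}
Consider the equation
\[
\psi(r)=w-\frac{r^2}{\lambda_1}\int_0^1s^{\,2I-A/\lambda_1}N(\psi(sr))\,ds,\qquad0\leq r\leq r_0.
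\]
The matrix $s^{2I-A/\lambda_1}$ has operator norm at most $s$ and is locally Lipschitz in the data, uniformly in $s$. For small $r_0$, locally uniformly in the data, the right side is a contraction of the ball of radius $2$ in $C([0,r_0];\R^n)$. Its fixed point is Lipschitz in the data and takes values in any subspace as in the statement. The function $u(t)=e^{\lambda_1t}\psi(e^{\lambda_1t})$ satisfies
\[
u(t)=e^{\lambda_1t}w-\int_{-\infty}^te^{A(t-t')}N(u(t'))\,dt'.
\]
It therefore solves \eqref{eq:U} up to the time $\lambda_1^{-1}\log r_0$, at which it equals $r_0\psi(r_0)$. We extend it by the flow, which is smooth in time, state and data. Finally, $e^{-\lambda_1t}\|u(t)\|$ is non-increasing and tends to $1$ at $-\infty$.
\end{proof}

\begin{proposition}\label{prop:shadow}
Let $\lambda_1>\lambda_2$. Suppose that $u_\infty=\lim_{t\to\infty}u(t)$ satisfies $\rho(u_\infty)=0$ and that the vectors $A_iu_\infty$ are linearly independent. If $w^\top X_0w>0$, there is a unit vector $\hat r$ such that, for small $\delta$, the limit $U_\infty$ of \eqref{eq:U} satisfies $\rho(U_\infty)=0$ and $\|U_\infty-u_\infty\hat r^\top\|=O(\delta^{\omega/2})$.
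\end{proposition}

\begin{proof}
On a ball around $u_\infty\hat r^\top$ the matrices $A_iU$ are uniformly independent, so $\|\nabla J\|\geq c\|\rho\|$. Along trajectories in this ball,
\[
\tfrac d{dt}\|\rho\|\leq-2c\|\dot U\|\leq-2c^2\|\rho\|.
\]
Hence trajectories starting in a small enough concentric ball $\mathcal B$ never leave the first ball, and they satisfy $\rho\to0$ and $\int\|\rho\|\,dt\leq C$. By \eqref{eq:polar} and Gronwall's inequality, the distance between two such trajectories grows by at most a constant factor. Fix $t_1$ such that $u(t_1)\hat r^\top$ is interior to $\mathcal B$.

We take $r=U_0^\top w\neq0$ and $\hat r=r/\|r\|$. Define $T$ by $e^{-\lambda_1T}=\sqrt\delta\|r\|$, and set
\[
V(t)=u(t-T)\hat r^\top,\qquad L(t)=\sqrt\delta\,e^{At}(U_0-wr^\top),\qquad E=U-V-L.
\]
Then $V$ solves \eqref{eq:U}. For $t\geq0$ we have $\|V\|\leq C\sqrt\delta e^{\lambda_1t}$ and $\|L\|\leq C\sqrt\delta e^{\lambda_2t}$, while $\|E(0)\|\leq C\delta^{3/2}$. Moreover
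\[
\dot E=AE-[N(U)-N(V+L)]-[N(V+L)-N(V)].
\]
As $N$ is monotone and cubic, $\frac d{dt}\|E\|\leq\lambda_1\|E\|+C\delta^{3/2}e^{(2\lambda_1+\lambda_2)t}$. Thus $\|E(t)\|\leq C\delta^{3/2}e^{(2\lambda_1+\lambda_2)t}$. At $t=T+t_1$ we get $\|U-V\|\leq C\sqrt\delta e^{\lambda_2T}=O(\delta^{\omega/2})$. For small $\delta$ both $U$ and $V$ are then in $\mathcal B$, and the first paragraph applies.
\end{proof}

\section{Compatibility of primal and regularization problems}

\subsection{Reduced dynamics}

Let $B$ be a core. Its range $\Lambda$ and the complement $\Lambda^\perp$ are invariant under all the $A_i$. On $\Lambda$ we use the coordinates $z=B^\top u$, so that $u=BHz$ and $\|u\|=\|z\|_H$. The flow \eqref{eq:U} becomes
\begin{equation}\label{eq:z}
\dot z=-G\,g(z),\qquad g_i(z)=z_i(z_i^2-y_i).
\end{equation}
For tame families these are the reduced dynamics of~\cite{belabbas}. We note that the hypothesis of \eqref{eq:dom} is equivalent to $\diag(\nu)\preceq H$.

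Every trajectory of \eqref{eq:z} converges to a point with $z_i\in\{0,\pm\sqrt{y_i}\}$. If $(z^\dagger)^2=y$, then
\begin{equation}\label{eq:lyap}
\frac12\frac d{dt}\|z-z^\dagger\|_H^2=-\sum_iz_i(z_i+z_i^\dagger)(z_i-z_i^\dagger)^2.
\end{equation}
For $y>0$ we call such a point $z^\dagger$ a {\bf sink}. Since $|z_i-z_i^\dagger|\leq\sqrt{G_{ii}}\,\|z-z^\dagger\|_H$, the ball
\begin{equation}\label{eq:trap}
\|z-z^\dagger\|_H<\min_i\sqrt{y_i/G_{ii}}
\end{equation}
lies in the orthant of $z^\dagger$. By \eqref{eq:lyap}, trajectories that enter it converge to $z^\dagger$. With Lemma~\ref{lem:escape}, it follows that convergence of the escape trajectory to the sink of a given orthant is an open condition on $y$. At a sink the vectors $A_iu=z_i^\dagger a_i$ are independent, as Proposition~\ref{prop:shadow} requires.

\begin{lemma}\label{lem:perron}
Suppose that $G$ has positive entries, and that $y>0$ or $y=e_q$. Then $\lambda_1>\lambda_2$, $w\in\Lambda$, and the sign of $w$ can be chosen so that $B^\top w>0$.
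\end{lemma}

\begin{proof}
In the coordinates $z$, the restriction of $A$ to $\Lambda$ is $G\diag(y)$. Its largest eigenvalue $\lambda$ is positive and simple, with a positive eigenvector. This is the Perron--Frobenius theorem if $y>0$. If $y=e_q$, the matrix has rank one and the eigenvector is $Ge_q$. By \eqref{eq:dom} with $\nu=y/\lambda$, the eigenvalues of $A$ on $\Lambda^\perp$ are smaller than $\lambda$.
\end{proof}

We make this choice of sign whenever the lemma applies. The next lemma rests on the known exactness of semidefinite relaxations whose cost has non-positive off-diagonal entries; see~\cite{zhang}.

\begin{lemma}\label{lem:opt}
Suppose that $H_{ij}<0$ for $i\neq j$, and let $y>0$. There is a psd matrix $W$, whose kernel is spanned by $u_*=BH\sqrt y$, such that $\tr X=\|u_*\|^2+\tr(WX)$ for all feasible $X$. Hence $u_*u_*^\top$ is the only minimizer of $\oR$.
\end{lemma}

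\begin{proof}
Let $\nu_i=(H\sqrt y)_i/\sqrt{y_i}$ and $W=I-\sum_i\nu_iA_i$. For $u=BHz$,
\[
u^\top Wu=z^\top(H-\diag\nu)z=\sum_{i<j}(-H_{ij})\sqrt{y_iy_j}\Bigl(\frac{z_i}{\sqrt{y_i}}-\frac{z_j}{\sqrt{y_j}}\Bigr)^2.
\]
So $W$ is psd on $\Lambda$ with kernel $\R u_*$, and by \eqref{eq:dom} it is positive definite on $\Lambda^\perp$. Feasible $X$ satisfy $\tr X=\nu^\top y+\tr(WX)$, and $u_*u_*^\top$ is feasible.
\end{proof}

\subsection{Tame families have a core}

\begin{lemma}\label{lem:tame}
A tame family has a core with
\[
G=\beta(I+\gamma vv^\top),\qquad H=\beta^{-1}\Bigl(I-\frac\gamma{1+\gamma}vv^\top\Bigr).
\]
\end{lemma}

\begin{proof}
We use the normal form of~\cite{belabbas}. Write $A_i=F_iF_i^\top$ with $F_i$ of full column rank, let $F=[F_1\ \cdots\ F_q]$, and let $E_i$ be the coordinate projection onto the $i$th block. Then $A_i=FE_iF^\top$ and $Q:=F^\top F=\beta I+\alpha\hat v\hat v^\top$, where $\hat v=F^\top\xi/\sqrt{\alpha+\beta}$ and $\|E_i\hat v\|=v_i$.

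The vectors $h_i=E_i\hat v/v_i$ are orthonormal. Their span contains $\hat v$, so it is invariant under $Q$. Put $a_i=Fh_i$. Then $G_{ij}=h_i^\top Qh_j$ is as claimed, the matrix $C_i=F(E_i-h_ih_i^\top)F^\top$ is psd, and $C_ia_j=F(E_i-h_ih_i^\top)Qh_j=0$. With $\Pi=I-\sum_ih_ih_i^\top$ we have $\sum_iC_i=F\Pi F^\top$ and $\Pi Q\Pi=\beta\Pi$, so $\sum_iC_i\preceq\beta I$. If $\diag(\nu)\preceq H$, then $\nu_i\leq H_{ii}<1/\beta$ for all $i$, which gives \eqref{eq:dom}.
\end{proof}

\section{Positivity and convergence to the global minimum}

In the next two statements $G$ is evenly coupled; in particular its entries are positive. We put $\theta_{il}:=M_{il}-\tau_i^3\um_l\geq0$, so that the second part of \eqref{eq:even} reads
\begin{equation}\label{eq:theta}
\tau_i^3+\sum_l\theta_{il}\leq\tau_i.
\end{equation}

\begin{lemma}\label{lem:inverse}
The off-diagonal entries of $H$ are negative.
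\end{lemma}

\begin{proof}
Since $D^{3/2}HD^{-1/2}=I-(I+M)^{-1}M$, it suffices to show that each column of $(I+M)^{-1}M$ is positive. Fix $l$. By Brouwer's theorem, the map $x\mapsto(Me_l-Mx)^+$ has a fixed point $x$ in $[0,\om_l]^q$. It is not zero, so some $x_j>0$, and then $\um^\top x\leq(Mx)_j<M_{jl}\leq\om_l$. For every $i$, therefore,
\[
(Mx)_i=\sum_k\theta_{ik}x_k+\tau_i^3\,\um^\top x<\tau_i\,\om_l\leq M_{il}.
\]
Thus $x=Me_l-Mx>0$, and $x$ is the $l$th column of $(I+M)^{-1}M$.
\end{proof}

We now come to the main step. The positive orthant is not invariant for \eqref{eq:z}. We use instead a polyhedron in which each coordinate exceeds a weighted sum of the overshoots of all the coordinates.

\begin{proposition}\label{prop:pos}
Let $y>0$. A solution of \eqref{eq:z} with $0<z(t_0)<\sqrt y$ remains positive for $t\geq t_0$ and converges to $\sqrt y$.
\end{proposition}

\begin{proof}
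Let $x=D^{1/2}z$, $b=D^{1/2}\sqrt y$ and $f_i=x_i(x_i^2-b_i^2)$. Then $f=D^{3/2}g$ and
\[
\dot x=-f-Mf.
\]
Define the overshoots $o_l=(x_l-b_l)^+$, their maximum $\bar o$, and
\[
\Phi_i=x_i-\tau_i^3\,\bar o-\sum_l\theta_{il}\,o_l.
\]
These functions are locally Lipschitz in $t$, and $\Phi_i(t_0)=x_i(t_0)>0$. We claim that, as long as all the $\Phi_j$ are positive,
\begin{equation}\label{eq:Phi}
\dot\Phi_i\geq(b_i^2-3x_i^2)\,\Phi_i\qquad\text{for almost every }t.
\end{equation}

On such an interval $x_j\geq\Phi_j>0$. So $f_j>0$ exactly when $o_j>0$, and in that case $f_j=o_jx_j(x_j+b_j)\geq o_j^3$. Put $\pi_-=\om^\top f^-\geq0$ and $\pi_+=\um^\top f^+\geq0$. Then $-(Mf)_j\leq\pi_--\pi_+$ for all $j$. At a time when $\bar o$ and all the $o_l$ are differentiable, we have
\begin{align*}
\dot o_l&\leq-f_l^++\pi_-,\\
\dot{\bar o}&\leq-\bar o^{\,3}+\pi_--\pi_+,\\
\dot x_i&\geq b_i^2x_i-x_i^3+\tau_i\pi_--\tau_i^3\pi_+-\sum_l\theta_{il}f_l^+.
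\end{align*}
For the first line, $\dot o_l=\dot x_l$ if $o_l>0$, and $\dot o_l=f_l^+=0$ otherwise. For the second, $\dot{\bar o}=\dot x_j$ for a maximizing index $j$ if $\bar o>0$, and $\dot{\bar o}=\pi_+=0$ otherwise. The third uses $M_{il}\geq\tau_i\om_l$ on the terms $f_l^-$ and $M_{il}=\theta_{il}+\tau_i^3\um_l$ on the terms $f_l^+$.

When the three lines are combined, the terms $\pi_+$ and $f_l^+$ cancel:
\[
\dot\Phi_i\geq b_i^2x_i-\bigl(x_i^3-(\tau_i\bar o)^3\bigr)+\Bigl(\tau_i-\tau_i^3-\sum_l\theta_{il}\Bigr)\pi_-.
\]
The last term is non-negative by \eqref{eq:theta}. The same inequality gives $x_i-\tau_i\bar o\leq\Phi_i$, whence $x_i^3-(\tau_i\bar o)^3\leq3x_i^2\Phi_i$. Together with $x_i\geq\Phi_i$, this proves \eqref{eq:Phi}.

By \eqref{eq:Phi}, no $\Phi_i$ vanishes in finite time, so $x$ stays positive. Each $x_i$ converges to $0$ or to $b_i$. If $x_i\to0$, then \eqref{eq:Phi} forces $\Phi_i$ to grow exponentially, which contradicts $\Phi_i\leq x_i$.
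\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemmas~\ref{lem:inverse} and~\ref{lem:opt} identify the minimizer. By Lemmas~\ref{lem:perron} and~\ref{lem:escape}, $\lambda_1>\lambda_2$, and the escape trajectory lies in $\Lambda$ and satisfies $0<z(t)<\sqrt y$ for very negative $t$. By Proposition~\ref{prop:pos} it converges to $u_*$. Proposition~\ref{prop:shadow} shows that, for small $\delta$, $X_\infty(\delta)$ is feasible and $\Delta:=U_\infty-u_*\hat r^\top=O(\delta^{\omega/2})$. This gives the first estimate. Since $Wu_*=0$, we also have $\tr X_\infty(\delta)-\tr X_*=\langle W\Delta,\Delta\rangle=O(\delta^\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tame}(a)]
Take the core of Lemma~\ref{lem:tame}. The case $q=2$ is in Example~\ref{ex:rows}. Otherwise let $D=\beta I$, so that $M=\gamma vv^\top$. If the weights are equal, $M$ has equal rows. If $\Gamma\leq c_*$, let $\tau_i=v_i/(\sqrt3\,v_1)$. Then $M_{il}=(v_i/v_1)\om_l\geq\tau_i\om_l$ and, because $\tau_i^2\leq1/3$,
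\[
\sum_lM_{il}=\Gamma\frac{v_i}{v_1}\leq\frac23\tau_i\leq\tau_i-\tau_i^3.
\]
In each case $G$ is evenly coupled and Theorem~\ref{th:main} applies.
\end{proof}

\section{Loss of positivity and convergence to other sinks}

\subsection{Tame families beyond the threshold}

In Lemmas~\ref{lem:slave}--\ref{lem:freeze} we assume the hypotheses of Theorem~\ref{th:tame}(b), including \eqref{eq:fail}. Generic weights are distinct, so $v_1>\dots>v_q$. After rescaling time we may take $\beta=1$ in \eqref{eq:z}, which becomes
\begin{equation}\label{eq:sigma}
\dot z_i=-g_i+v_i\sigma,\qquad\sigma:=-\gamma\sum_jv_jg_j.
\end{equation}
The eigenvalues of $H$ lie in $[(1+\gamma)^{-1},1]$. Let $S=\{1,\dots,q-1\}$; a subscript $S$ denotes restriction to these indices.

\paragraph{A single non-zero label}
In the next three lemmas $z(t)$ is the escape trajectory for $y=e_q$. Thus $g_j=z_j^3$ for $j\in S$ and $g_q=z_q^3-z_q$. We put $\Psi:=\sum_{j\in S}v_j|z_j|^3$.

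\begin{lemma}\label{lem:slave}
We have $z(t)\to e_q$. There is a time $t_0$ such that $z_S(t)>0$ for $t\leq t_0$, and $v_q|g_q|<\Psi$ for $t>t_0$.
\end{lemma}

\begin{proof}
For very negative $t$ we have $z>0$ and $\sigma>0$, by Lemma~\ref{lem:perron}. Let $t_0\leq\infty$ be the first zero of $\sigma$. Up to time $t_0$ we have $\dot z_j\geq-z_j^3$ for $j\in S$. Hence $z_S>0$ and $-v_qg_q\geq\Psi>0$, and so $0<z_q<1$. Also $\dot z_q\geq-g_q$. If $t_0$ were infinite, $g_q$ would decay exponentially while $z_j\geq ct^{-1/2}$ for large $t$, contradicting $-v_qg_q\geq\Psi$. So $t_0<\infty$.

Up to time $t_0$ we have $\dot z_j\leq v_j\sigma\leq-\gamma v_jv_qg_q\leq\gamma v_jv_q\dot z_q$, so $z_j\leq\gamma v_jv_qz_q$ for $j\in S$. At $t_0$, where $v_qz_q(1-z_q^2)=\Psi$, this gives
\[
\|z_S\|\leq\gamma v_q\leq\frac1{4(1+\gamma)},\qquad0<1-z_q\leq1-z_q^2\leq\gamma^3v_q^2\leq\frac1{16(1+\gamma)}.
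\]
Thus $\|z(t_0)-e_q\|_H\leq0.26/(1+\gamma)$. By \eqref{eq:lyap}, $\|z-e_q\|_H^2$ is a strict Lyapunov function on $\{z_q>0\}$. It follows that $z\to e_q$ and
\begin{equation}\label{eq:ball}
\|z(t)-e_q\|\leq0.26/\sqrt{1+\gamma}\qquad\text{for }t\geq t_0.
\end{equation}

Consider any time $t\geq t_0$ at which $v_q|g_q|=\Psi$; the time $t_0$ is one. There $\Psi>0$, since otherwise $z$ would be the equilibrium $e_q$. From \eqref{eq:sigma} we get $\sigma g_q\leq0$ and $|\sigma|\leq2\gamma\Psi$. Using \eqref{eq:ball},
\begin{align*}
\tfrac d{dt}\,v_q|g_q|&=v_q(3z_q^2-1)\bigl(-|g_q|+v_q\sigma\sgn g_q\bigr)\leq-0.64\,\Psi,\\
\dot\Psi&=3\sum_{j\in S}v_jz_j|z_j|(-z_j^3+v_j\sigma)\geq-3\|z_S\|^2(1+2\gamma)\Psi\geq-0.41\,\Psi.
\end{align*}
So $\Psi-v_q|g_q|$ has a positive derivative at each of its zeros in $[t_0,\infty)$. It is therefore positive after $t_0$.
\end{proof}

\begin{lemma}\label{lem:profile}
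As $t\to\infty$, $z_S=O(t^{-1/2})$ and $z_q-1=O(t^{-3/2})$. There are times $t_k\to\infty$ such that $\sqrt{2t_k}\,z_S(t_k)$ converges to a non-zero solution $\zeta$ of $H_{SS}\zeta=\zeta^3$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:slave}, $z_S\neq0$ and $|z_q-1|\leq C\|z_S\|^3$ for $t>t_0$. The vector $p=z_S+H_{SS}^{-1}H_{Sq}(z_q-1)$ thus equals $z_S+O(\|z_S\|^3)$. Since $H\dot z=-g$, for large $t$ it satisfies
\[
H_{SS}\dot p=-z_S^3=-p^3+O(\|p\|^5).
\]
Hence the derivative of $(p^\top H_{SS}p)^{-1}$ eventually lies between two positive constants, and $ct^{-1/2}\leq\|p\|\leq Ct^{-1/2}$. This proves the first statement.

Set $t=e^{2s}$ and $\chi(s)=\sqrt{2t}\,p(t)$. For large $s$ we have $c\leq\|\chi\|\leq C$ and
\[
H_{SS}\chi'=-\nabla\mathcal E(\chi)+O(e^{-2s}),\qquad\mathcal E(\chi):=\frac14\sum_j\chi_j^4-\frac12\chi^\top H_{SS}\chi.
\]
So $\frac d{ds}\mathcal E(\chi)\leq-c\|\nabla\mathcal E(\chi)\|^2+Ce^{-2s}$. Since $\mathcal E(\chi)$ is bounded, $\|\nabla\mathcal E(\chi)\|^2$ is integrable at infinity. Along a suitable sequence, $\chi$ therefore converges to a non-zero critical point $\zeta$ of $\mathcal E$.
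\end{proof}

\begin{lemma}\label{lem:sign}
The entries of $\zeta$ are non-zero, and at least one is negative.
\end{lemma}

\begin{proof}
The equation for $\zeta$ reads
\begin{equation}\label{eq:zeta}
\zeta_j-\zeta_j^3=v_j\kappa\quad(j\in S),\qquad\Bigl(1+\frac1\gamma\Bigr)\kappa=\sum_{j\in S}v_j\zeta_j.
\end{equation}
If some $\zeta_j=0$, then $\kappa=0$, all entries of $\zeta$ lie in $\{0,\pm1\}$, and $\sum_Sv_j\zeta_j=0$. This is excluded by genericity. Suppose now, for a contradiction, that $\zeta>0$.

We first show that $z_S(t)>0$ for all $t$. We know that $z_S(t_k)>0$ for large $k$. If positivity failed before such a $t_k$, there would be a last time $t'\in(t_0,t_k)$ at which it fails. Then $z_S(t')\geq0$ and $z_j(t')=0$ for some $j\in S$. By Lemma~\ref{lem:slave}, $\sigma(t')=-\gamma(\Psi+v_qg_q)<0$. So $\dot z_j(t')<0$, contradicting the choice of $t'$.

Next, fix $2\leq j\leq q-1$. The difference $d=z_j/v_j-z_1/v_1$ satisfies
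\[
\dot d=v_1^2(z_1/v_1)^3-v_j^2(z_j/v_j)^3,
\]
which is positive whenever $d\leq0$. If $d(t)<0$ at some time, then $d\leq d(t)$ at all earlier times, whereas $d\to0$ at $-\infty$. So $d\geq0$ throughout, and $\zeta_j/v_j\geq\zeta_1/v_1$.

By \eqref{eq:zeta}, $\kappa>0$, $\zeta<1$ and $\zeta_j/v_j=\kappa/(1-\zeta_j^2)$. Hence $\zeta_j\geq\zeta_1$. On the other hand $\zeta_j-\zeta_j^3<\zeta_1-\zeta_1^3$, and $s-s^3$ increases on $[0,1/\sqrt3]$. We conclude that
\[
\zeta_j>1/\sqrt3\quad\text{for }2\leq j\leq q-1,\qquad\text{and}\qquad v_1\kappa=\zeta_1-\zeta_1^3\leq c_*.
\]

Let $\Sigma=\sum_{j=2}^{q-1}v_j$. For these $j$ we have $1-\zeta_j=v_j\kappa/(\zeta_j(1+\zeta_j))\leq1.1\,v_j\kappa$. So \eqref{eq:zeta} gives $(1+1/\gamma)\kappa\geq\Sigma-1.1\kappa$, and hence
\[
\gamma v_1\Sigma\leq c_*(1+2.1\gamma).
\]
Multiplying the first equation in \eqref{eq:zeta} by $v_j$ and summing over $S$ gives $(1/\gamma+v_q^2)\kappa=\sum_Sv_j\zeta_j^3\geq c_*\Sigma/2$, and hence
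\[
\gamma v_1\Sigma\leq2(1+\gamma v_q^2).
\]
The last two displays contradict \eqref{eq:fail}.
\end{proof}

\paragraph{Passing to positive labels}
We choose the small labels proportional to $\zeta^2$. This makes the direction $\zeta$ invariant to leading order, and no stability property of $\zeta$ is needed.

\begin{lemma}\label{lem:freeze}
There is $\eps>0$ such that the escape trajectory for the labels $y=(\eps\zeta^2,1)$ converges to the sink $z^\dagger=(\sqrt\eps\,\zeta,1)$.
\end{lemma}

\begin{proof}
Let $z^0$ now denote the trajectory for the label $e_q$, and let $z$ and $g$ refer to the labels $(\eps\zeta^2,1)$. Take $0<h\leq1/2$ and $T>0$, to be fixed below, and put $\eps=h/t_k$. The constants $c,C$ do not depend on $h,T,k$, and $o(\cdot)$ refers to $k\to\infty$ with $h,T$ fixed.

Let $\hat z$ be a curve with $\hat z_q\geq0.95$, let $\eta=H\dot{\hat z}+g(\hat z)$ be its defect, and let $\Delta=z-\hat z$. We have $g_j'\geq-C\eps$ on $\R$ for $j\in S$, and $g_q'\geq1$ on $[0.9,\infty)$. So, as long as $\|\Delta\|\leq0.05$,
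\begin{equation}\label{eq:compare}
\tfrac d{dt}\|\Delta\|_H^2\leq C\eps\|\Delta\|_H^2-2\Delta_q^2-2\eta^\top\Delta.
\end{equation}
We use this twice. Both times the resulting bound on $\Delta$ is $o(1)$, so the restriction on $\|\Delta\|$ holds throughout when $k$ is large.

First take $\hat z=z^0$ on $[\bar t,t_k]$, where $\bar t\geq1$ is a fixed time after which $z^0_q\geq0.95$. Lemma~\ref{lem:escape} gives $\|\Delta(\bar t)\|\leq C\eps$, and Lemma~\ref{lem:profile} gives $\|\eta\|\leq C\eps t^{-1/2}$. Since $\eps t_k\leq1$, \eqref{eq:compare} yields
\begin{equation}\label{eq:stage1}
\|z(t_k)-z^0(t_k)\|\leq C\eps\sqrt{t_k}=C\sqrt{\eps h}.
\end{equation}

Next, on $[t_k,t_k+T/\eps]$, take
\[
\hat z(t)=\bigl(\sqrt\eps\,r(\eps(t-t_k))\,\zeta,\ 1\bigr),\qquad r(s)=\bigl(1-(1-2h)e^{-2s}\bigr)^{-1/2}.
\]
Then $r'=r-r^3$ and $\sqrt\eps\,r(0)=1/\sqrt{2t_k}$. By \eqref{eq:stage1} and Lemma~\ref{lem:profile}, $\|\Delta(t_k)\|\leq C\sqrt{\eps h}+o(\sqrt\eps)$. The equation $H_{SS}\zeta=\zeta^3$ gives $\eta_S=0$, while $\eta_q=\eps^{3/2}r'H_{qS}\zeta$. The last two terms of \eqref{eq:compare} thus sum to at most $\eta_q^2/2$, whose integral over the interval is $o(\eps)$. By Gronwall's inequality and $1\leq r(T)\leq(1-e^{-2T})^{-1/2}$,
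\[
\eps^{-1/2}\,\|z(t_k+T/\eps)-z^\dagger\|_H\leq C\bigl((1-e^{-2T})^{-1/2}-1\bigr)+Ce^{CT}\sqrt h+o(1).
\]
Since $\zeta$ has no zero entry, the ball \eqref{eq:trap} has radius at least $c\sqrt\eps$. Choosing $T$ large, then $h$ small, and then $k$ large places the trajectory in this ball.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tame}(b)]
Assume \eqref{eq:fail}. By Lemmas~\ref{lem:sign} and~\ref{lem:freeze}, for some $y>0$ the escape trajectory converges to a sink with entries of both signs. The same is then true on an open set of labels. For these labels, Proposition~\ref{prop:shadow} shows that $X_\infty(\delta)$ tends to a feasible matrix $u_\infty u_\infty^\top$ with $u_\infty\neq\pm u_*$. It is not a minimizer, by Lemmas~\ref{lem:opt} and~\ref{lem:tame}. Finally, the left side of \eqref{eq:fail} is at least $\Gamma-2\gamma$, and $2.1c_*<1$. So $\Gamma>c_*+3\gamma$ implies \eqref{eq:fail}.
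\end{proof}

This proof uses only $w^\top X_0w>0$. The failure therefore also occurs for the generic rank one initial states considered in~\cite{belabbas}.

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The largest eigenvalue of $\frac12(e_1\mathbf 1^\top+\mathbf 1e_1^\top)$ is $(1+\sqrt q)/2$, so $\Gamma\leq\gamma(1+\sqrt q)/2$. Theorem~\ref{th:tame}(a) gives the lower bound, as well as $\gamma_2=\infty$. For the upper bounds, fix $\gamma$ and take generic positive weights close to
\[
\tfrac1{\sqrt2}(1,1,0,\dots,0)\qquad\text{or}\qquad\tfrac1{\sqrt2}\Bigl(1,\tfrac1{\sqrt{q-2}},\dots,\tfrac1{\sqrt{q-2}},0\Bigr).
\]
The condition on $v_q$ then holds. In the first case \eqref{eq:fail} holds if $\gamma>4$. In the second it holds if $\gamma(\sqrt{q-2}-4.2c_*)>2c_*$, and $4.2c_*<2$.
\end{proof}

\subsection{Perturbations of orthonormal measurements}

\begin{proof}[Proof of Theorem~\ref{th:orth}]
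Replacing $a_j$ by $-a_j$ changes neither $A_j$ nor the triple products. If all these products are positive, we make $P_{1j}>0$ for $j>1$, and then all off-diagonal entries of $P$ are positive. For $D=(1-\eps)I$ we get $M=\eps(I+P)/(1-\eps)$. The first condition in \eqref{eq:even} holds with some $\tau_i\in(0,1/2]$ independent of $\eps$, and the second then holds for small $\eps$. Theorem~\ref{th:main} applies.

Otherwise, after relabelling and changing signs, we have $P_{1j}>0$ for $j>1$ and $P_{23}<0$. For $k=1,2$ define the sign vector $s^k$ by $s^k_k=1$ and $s^k_j=\sgn P_{jk}$ for $j\neq k$. Consider the problem of maximizing $\langle P,Z\rangle$ over psd matrices $Z$ with unit diagonal. We claim that the two matrices $s^k(s^k)^\top$ are not both maximizers. If they were, semidefinite duality ($Z=I$ is strictly feasible) would give a diagonal matrix $Y$ with $(Y-P)s^1=(Y-P)s^2=0$. But $s^1-s^2$ is non-negative, with first entry $0$ and third entry $2$. So the first entry of $(Y-P)(s^1-s^2)$ is negative, which proves the claim.

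Choose $k$ such that $s=s^k$ does not give a maximizer. Take $y_j=1$ for $j\neq k$ and $y_k>1$, and set $z_j^\dagger=s_j\sqrt{y_j}$. If $y_k$ is close to $1$, conjugating a better matrix by $\diag(\sqrt y)$ gives a psd matrix $Z$ with diagonal $y$ and $\langle P,Z\rangle>(z^\dagger)^\top Pz^\dagger$. The matrix $BHZHB^\top$ is feasible for $\oR$ and has trace $\langle H,Z\rangle$. Since $H=I-\eps P+O(\eps^2)$, this trace is smaller than $\|z^\dagger\|_H^2$ for small $\eps$. So the sink $z^\dagger$ does not minimize $\oR$, and this persists for nearby labels. It remains to show that the escape trajectory converges to $z^\dagger$.

The reduced dynamics depend only on $G$, so we may take $B=G^{1/2}$. For small $\eps$ the eigenvalue $\lambda_1\geq y_k$ is simple. By Lemma~\ref{lem:escape}, as $\eps\to0$ the escape trajectory $z(t)$ converges pointwise to $\phi(t)e_k$, where $\dot\phi=\phi(y_k-\phi^2)>0$. For $j\neq k$ we have $\dot z_j=(1-z_j^2)z_j-\eps(Pg)_j$. Also $\|z(t)\|\leq Ce^{y_kt}$ for $t\leq0$. Variation of constants and dominated convergence give
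\[
\frac{z_j(t)}\eps=-\int_{-\infty}^te^{\int_{t'}^t(1-z_j^2)}\,(Pg(z(t')))_j\,dt'\ \longrightarrow\ P_{jk}\int_{-\infty}^te^{t-t'}\dot\phi(t')\,dt'\qquad(\eps\to0).
\]
The last integral tends to infinity with $t$.

Since $J(u(t))\leq J(0)$, there is $C_0$, independent of $t$ and $\eps$, with $|(Pg)_j|\leq C_0$ for all $j$. By the above there is a fixed time at which $s_jz_j>2C_0\eps$ for all $j$, including $j=k$, and all small $\eps$. These inequalities persist, because $s_jz_j=2C_0\eps$ implies
\[
s_j\dot z_j\geq2C_0\eps(1-4C_0^2\eps^2)-C_0\eps>0.
\]
Hence $z\to z^\dagger$, and Proposition~\ref{prop:shadow} completes the proof.
\end{proof}

\section{Conclusion}

Even coupling is a condition on the measurements alone under which gradient flow from a small initial state minimizes the nuclear norm for all positive labels. In the tame regime it gives the condition $\Gamma\leq2/(3\sqrt3)$, in which the constant cannot be increased. Along the perturbations of orthonormal measurements in Theorem~\ref{th:orth}, it is necessary as well as sufficient.

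Two questions remain. We have not classified the tame families that fall between parts (a) and (b) of Theorem~\ref{th:tame}; this window is narrow only when the gap is small. Also, our tame counterexamples use very unbalanced labels, and we give no lower bound on their excess trace. They are therefore consistent with the good average behaviour at large gaps observed numerically in~\cite{belabbas}, and it would be interesting to know how large the excess can be.

\end{document}
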